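\documentclass[a4paper,10pt]{article}

\usepackage{latexsym,amsmath,amssymb}

\newcommand{\ind}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\Pow}{\mathcal{P}}
\newcommand{\ext}[1]{[\![#1]\!]}
\newenvironment{pf}{\begin{description}\item[Proof.]}{\item[$\Box\Box\Box$]\rule{0pt}{0pt}\end{description}}

\begin{document}

\title{Deterministic modal Bayesian Logic with customized axioms:\\ which probabilities extend, and how hard it is to decide}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of Dambreville's Deterministic modal Bayesian Logic, DmBL, extends a finitely additive probability from the classical propositions to all nested conditionals. It leaves aside the customized axioms, by which one declares, for instance, that two propositions are independent.
In this paper the extension problem is solved for arbitrary customized axioms and for probability bounds on arbitrary propositions.
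A necessary and sufficient condition is given. It is finite when the data are finite, and the general case follows by compactness.
For finite rational data, with no bound on the number of atoms, the problem is shown to be 2EXPTIME-complete.
It is already that hard for independence axioms between classical propositions and a probability which is uniform on four valuations.
The full logic, including its modalities and the symmetry of independence, is also proved to be complete for the conditional models, decidable, and 2EXPTIME-complete.
\end{abstract}

{\small\noindent{\bf Keywords:} Probability, Conditional Logic, Logical independence, Completeness, Complexity}

\section{Introduction}
By Lewis' triviality \cite{lewis}, conditional probabilities cannot be represented, for all probabilities at once, by events of the original algebra. One answer is to enlarge the algebra and to extend the probability. It was taken by van Fraassen \cite{fraassen}, by the product space conditional event algebra \cite{goodman} and, for conditionals which are not nested, by the Boolean algebras of conditionals \cite{fgh}.

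Dambreville's logic DmBL \cite{D05,D07} follows this line. Its conditional may be nested freely, and it comes with a symmetric connective $\times$ of logical independence. The main theorem of \cite{D05} states that every probability on the classical propositions has an extension to DmBL which is multiplicative on logically independent propositions. The model construction and the partial completeness result of that paper concern a weaker logic, DmBL$_\ast$, where $\times$ need not be symmetric. The main theorem of the later paper \cite{D11} treats an arbitrary Boolean algebra, again without the symmetry.

These theorems start from a probability on unconditioned events and from nothing else. A Bayesian model, however, comes with assumptions of independence, and its numerical data may concern conditionals. The definition of DmBL provides \emph{customized axioms} for such assumptions, but \cite{D05} does not study them. Once they are present, an extension may fail to exist. When does it exist, and can this be decided?

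Both questions are answered here.
\begin{itemize}
\item For any customized axioms and any bounds $a\le P(\phi)\le b$, the existence of an extension is characterized exactly (theorem~3). The propositions may be modal or nested, and null probabilities are allowed. The theorem of \cite{D05} is the case of a classical probability and no customized axiom.
\item DmBL, with any customized axioms, is complete for its conditional models (theorem~2).
\item For finite rational data and an unbounded supply of atoms, the extension problem is 2EXPTIME-complete. So is provability in DmBL (theorem~4).
\end{itemize}
The lower bound is the most delicate part. It shows that the rules of logical independence, applied to classical propositions only, simulate an alternating machine with exponential space.

One ingredient is borrowed from \cite{D05}: a model is enlarged by passing to pairs of worlds, and the pairs are weighted by a product formula. Here this step is driven by an independence relation, in place of a partially defined conditional, so that the symmetry and the customized axioms are preserved. The passage from DmBL$_\ast$ to DmBL given in \cite{D05} is not used; section~\ref{sec:compare} explains why.

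Section~\ref{sec:def} sets up the logic and the extension problem. Section~\ref{sec:thm} collects the logical theorems which are needed. Section~\ref{sec:model} builds the models and proves the completeness. Section~\ref{sec:proba} contains the extension theorem, its complexity and the comparisons with earlier work. The lower bound is proved in the appendix.

\section{Definition of the logics}\label{sec:def}
\paragraph{Language.}
The language $\Lang$ is generated from a set $\Theta$ of atoms and from $\top,\bot$ by the connectives $\neg,\wedge,\vee,\rightarrow$, the modalities $\Box,\Diamond$, the conditional $(\psi|\phi)$ and the independence $\psi\times\phi$. A proposition is \emph{classical} when it contains no modality, conditional or independence. The notation $\phi\equiv\psi$ stands for $\vdash\phi\leftrightarrow\psi$.

\paragraph{Rules and axioms.}
DmBL \cite{D05} has the classical tautologies, modus ponens, and:
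\begin{description}
\item[\quad m1.] $\vdash\phi$ implies $\vdash\Box\phi$,
\item[\quad m2.] $\vdash\Box(\phi\rightarrow\psi)\rightarrow(\Box\phi\rightarrow\Box\psi)$,
\item[\quad m3.] $\vdash\Box\phi\rightarrow\phi$,
\item[\quad m4.] $\Diamond\phi\equiv\neg\Box\neg\phi$,
\item[\quad b1.] $\vdash\Box(\phi\rightarrow\psi)\rightarrow\bigl(\Box\neg\phi\vee\Box(\psi|\phi)\bigr)$,
\item[\quad b2.] $\vdash(\psi\rightarrow\eta|\phi)\rightarrow\bigl((\psi|\phi)\rightarrow(\eta|\phi)\bigr)$,
\item[\quad b3.] $\vdash(\psi|\phi)\rightarrow(\phi\rightarrow\psi)$,
\item[\quad b4.] $\neg(\neg\psi|\phi)\equiv(\psi|\phi)$,
\item[\quad b5.] $\psi\times\phi\equiv\Box\bigl((\psi|\phi)\leftrightarrow\psi\bigr)$,
\item[\quad b6.] $\psi\times\phi\equiv\phi\times\psi$.
\end{description}
Any set $\Gamma\subset\Lang$ may be added as \emph{customized axioms}. Its members are individual propositions, not schemes, and both rules apply to them. Provability in the resulting system is written $\vdash_\Gamma$.

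\paragraph{Probabilities.}
Following \cite{D05}, a \emph{probability over $\Gamma$} is a map $P:\Lang\rightarrow[0,1]$ such that:
\begin{itemize}
\item $\vdash_\Gamma\phi\leftrightarrow\psi$ implies $P(\phi)=P(\psi)$,
\item $P(\bot)=0$, $P(\top)=1$ and $P(\phi\wedge\psi)+P(\phi\vee\psi)=P(\phi)+P(\psi)$,
\item $\vdash_\Gamma\phi\times\psi$ implies $P(\phi\wedge\psi)=P(\phi)P(\psi)$.
\end{itemize}
Throughout the paper, probabilities are finitely additive.

\paragraph{The extension problem.}
An \emph{assessment} is a set of constraints $a\le P(\phi)\le b$, with $\phi\in\Lang$ and $a,b$ real. It \emph{extends over $\Gamma$} when some probability over $\Gamma$ satisfies all of them. A probability $\pi$ on the classical propositions is regarded as the assessment made of the equalities $P(\phi)=\pi(\phi)$.

\section{Logical theorems}\label{sec:thm}
\paragraph{Known theorems.}
The following are derived in \cite[section 3]{D05}:
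\begin{description}
\item[\quad t1.] $\vdash(\Box\phi\vee\Box\neg\phi)\rightarrow(\psi\times\phi)$,
\item[\quad t2.] $\vdash\Box(\psi\leftrightarrow\eta)\rightarrow\Box\bigl((\psi|\phi)\leftrightarrow(\eta|\phi)\bigr)$ and $\vdash\Box(\psi\leftrightarrow\eta)\rightarrow\Box\bigl((\phi|\psi)\leftrightarrow(\phi|\eta)\bigr)$,
\item[\quad t3.] $(\neg\psi|\phi)\equiv\neg(\psi|\phi)$ and $(\psi\wedge\eta|\phi)\equiv(\psi|\phi)\wedge(\eta|\phi)$,
\item[\quad t4.] $(\psi|\phi)\wedge\phi\equiv\psi\wedge\phi$,
\item[\quad t5.] $\vdash(\psi|\phi)\times\phi$.
\end{description}
By t4 and t5, every probability over $\Gamma$ obeys Bayes' rule $P\bigl((\psi|\phi)\bigr)P(\phi)=P(\phi\wedge\psi)$.

\paragraph{The modality is that of $S5$.}
$\Diamond\phi\equiv(\phi|\phi)$ and $\vdash\Diamond\phi\rightarrow\Box\Diamond\phi$.\\[5pt]
Interpretation: only the system $T$ is postulated, but the conditional forces $S5$.
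\begin{pf}
By t1, b5 and m3, $\Box\neg\phi$ implies both $(\phi|\phi)\leftrightarrow\phi$ and $\neg\phi$. Hence $\vdash(\phi|\phi)\rightarrow\Diamond\phi$.\\
By m1 and m2, $\vdash\Box(\phi|\phi)\rightarrow\Box\Diamond\phi$.\\
Axiom b1 with $\psi=\phi$ gives $\vdash\Diamond\phi\rightarrow\Box(\phi|\phi)$. Both claims follow.
\end{pf}
In particular, $\vdash\Box\phi\rightarrow\Box\Box\phi$ and $\vdash\neg\Box\phi\rightarrow\Box\neg\Box\phi$.

\section{Models}\label{sec:model}
\subsection{Independence algebras}
\paragraph{Definition.}
An \emph{independence algebra} is a Boolean algebra $M$, with $0\ne1$, together with a relation $\ind$ such that:
\begin{description}
\item[\quad i1.] $\ind$ is symmetric,
\item[\quad i2.] $A^{\ind}=\{B: A\ind B\}$ is a subalgebra of $M$, for every $A$,
\item[\quad i3.] $A\ind B$ and $A\wedge B=0$ imply $A=0$ or $B=0$.
\end{description}
By i1 and i2, $(\neg A)^{\ind}=A^{\ind}$, and $\ind$ contains the \emph{trivial pairs}, those in which one member is $0$ or $1$. A probability $p$ on $M$ is \emph{multiplicative} when $A\ind B$ implies $p(A\wedge B)=p(A)p(B)$. The algebra is \emph{saturated} when moreover:
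\begin{description}
\item[\quad i4.] for all $A\ne0$ and $B$, there is $B'\in A^{\ind}$ with $B'\wedge A=B\wedge A$.
\end{description}

\paragraph{The conditional of a saturated algebra.}
The element $B'$ of i4 is unique. Indeed, the symmetric difference of two solutions is in $A^{\ind}$ and is disjoint from $A$, so it is $0$ by i3. Write $f(B,A)=B'$, and set $f(B,0)=B$. Uniqueness and i2 give:
\begin{equation}\label{eq:f}
\begin{array}{l}
f(\cdot,A)\mbox{ is a Boolean morphism},\qquad f(B,A)=B\iff A\ind B,\\[2pt]
f(B,A)\wedge A=B\wedge A,\qquad 0\ne A\le B\ \Longrightarrow\ f(B,A)=1.
\end{array}
\end{equation}

\paragraph{Definition 2.}
A \emph{conditional model} is a saturated algebra with a map $H:\Lang\rightarrow M$ which respects the classical connectives and constants, and such that:
\begin{itemize}
\item $H\bigl((\psi|\phi)\bigr)=f\bigl(H(\psi),H(\phi)\bigr)$,
\item $H(\Box\phi)$, $H(\Diamond\phi)$ and $H(\psi\times\phi)$ belong to $\{0,1\}$. They equal $1$ exactly when, respectively, $H(\phi)=1$, $H(\phi)\ne0$ and $H(\phi)\ind H(\psi)$.
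\end{itemize}
The values of $H$ on $\Theta$ are arbitrary and determine $H$. A \emph{model of $\Gamma$} is a conditional model with $H(\gamma)=1$ for all $\gamma\in\Gamma$. By (\ref{eq:f}), i1 and Stone's representation, these structures are conditional models for DmBL in the sense of \cite{D05}.

\paragraph{Soundness.}
In a model of $\Gamma$, $\vdash_\Gamma\phi$ implies $H(\phi)=1$.
\begin{pf}
The rules, the tautologies and m2--m4 are immediate. Axioms b1--b5 follow from (\ref{eq:f}), and b6 from i1.
\end{pf}

\subsection{Construction of a conditional model}
\paragraph{Theorem 1 (saturation).}
\emph{Every finite independence algebra $M$ is a subalgebra of an at most countable saturated algebra $M^\ast$, whose relation induces on $M$ exactly the given one. Every multiplicative probability on $M$ extends to a multiplicative probability on $M^\ast$. The extension may be taken strictly positive when the given probability is.}
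\begin{pf}
\emph{One step.} Write $M=\Pow(W)$ with $W$ finite, and fix $A\ne\emptyset,W$. Let $s_1,\dots,s_k$ be the atoms of $A^{\ind}$. By i3, the sets $s_i^+=s_i\cap A$ and $s_i^-=s_i\setminus A$ are not empty. Put
$$
W'=\bigcup_{i}\bigl((s_i^+\times s_i^-)\cup(s_i^-\times s_i^+)\bigr),\qquad M'=\Pow(W').
$$
The first projection maps $W'$ onto $W$. Identify each $B\in M$ with its inverse image, so that $M$ is a subalgebra of $M'$.

Let $R\subset M'$ be the subalgebra of the sets which are invariant under the exchange $(x,y)\mapsto(y,x)$. A set $B\in M$ is invariant if and only if $x\in B\iff y\in B$ for all $i$ and all $(x,y)\in s_i^+\times s_i^-$. This means that $B$ is a union of atoms $s_i$. Thus
\begin{equation}\label{eq:R}
R\cap M=A^{\ind}.
\end{equation}
Let $\ind'$ consist of $\ind$, of the trivial pairs of $M'$, and of the pairs formed, in either order, by one of $A,\neg A$ and an element of $R$. It is symmetric, and by (\ref{eq:R}) it induces $\ind$ on $M$. For $B\ne0,1$, the set $B^{\ind'}$ is:
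$$
\begin{array}{ll@{\qquad}ll}
R&\mbox{if }B\in\{A,\neg A\},& B^{\ind}&\mbox{if }B\in M\setminus\{A,\neg A\},\\
\{0,1,A,\neg A\}&\mbox{if }B\in R\setminus M,&\{0,1\}&\mbox{otherwise.}
\end{array}
$$
So i2 holds. The exchange maps $A$ onto $\neg A$, so a non empty invariant set meets both, and i3 holds. Finally, for any $B\in M'$, the union of $B\cap A$ and of its image under the exchange lies in $R$ and agrees with $B$ on $A$.

\emph{The probability in one step.} Let $p$ be multiplicative on $M$, and let $a=p(A)$. There is a probability $\alpha$ on $A$ such that $\alpha(s_i^+)=p(s_i)$ for all $i$, and $p(x)=a\alpha(x)$ for $x\in A$. If $a>0$, take $\alpha=p/a$ and use the multiplicativity. If $a=0$, spread the mass $p(s_i)$ over $s_i^+$ in any way. Likewise there is a probability $\beta$ on $W\setminus A$ with $\beta(s_i^-)=p(s_i)$ and $p(y)=(1-a)\beta(y)$. For $(x,y)\in s_i^+\times s_i^-$, put
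$$
\nu(x,y)=\frac{\alpha(x)\beta(y)}{p(s_i)},\qquad p'(x,y)=a\,\nu(x,y),\qquad p'(y,x)=(1-a)\,\nu(x,y),
$$
where $\nu(x,y)=0$ if $p(s_i)=0$. The marginals of $\nu$ are $\alpha$ and $\beta$, so $p'$ extends $p$. For $B\in R$, one has $p'(B)=\nu(B\cap A)$ and $p'(B\cap A)=a\,\nu(B\cap A)$. Hence $p'$ is multiplicative for $\ind'$. It is strictly positive if $p$ is.

\emph{Limit.} A round consists in listing the elements other than $0,1$ of the current algebra, and in applying the step to each of them in turn. Let $M^\ast$, with its relation, be the union of the structures obtained from an infinite sequence of rounds. Properties i1--i3 pass to the union, and so do the extended probabilities. If $A\ne0,1$ and $B$ are present at the start of a round, this round provides the element required by i4. For $A=1$, take $B'=B$.
\end{pf}

\subsection{Completeness}
\paragraph{Representation of the probabilities.}
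\emph{The probabilities over $\Gamma$ are exactly the maps $p\circ H$, where $(M,H)$ is a model of $\Gamma$ and $p$ is a multiplicative probability on $M$.}
\begin{pf}
Each such map is a probability over $\Gamma$, by soundness.

Conversely, let $P$ be a probability over $\Gamma$. In $S5$, $\vdash\Box\Box\phi\vee\Box\neg\Box\phi$, and so $\vdash\Box\phi\times\Box\phi$ by t1. Hence $P(\Box\phi)=P(\Box\phi)^2$, that is $P(\Box\phi)\in\{0,1\}$.

Let $\Delta=\{\phi: P(\Box\phi)=1\}$. This set contains the theorems of $\Gamma$ by m1, and it is closed under modus ponens by m2. Its members have probability $1$ by m3. Let $M$ be the Boolean algebra of the propositions modulo the relation $\phi\leftrightarrow\psi\in\Delta$, and let $H(\phi)$ be the class of $\phi$. Then $P=p\circ H$ for a probability $p$ on $M$.

If $\phi\in\Delta$, then $\Box\phi\in\Delta$. If $\phi\notin\Delta$, then $P(\neg\Box\phi)=1$, and so $\neg\Box\phi\in\Delta$. Both facts come from $S5$. Thus $H$ satisfies the clause for $\Box$, and by m4 the clause for $\Diamond$.

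By t2, the formula $g\bigl(H(\psi),H(\phi)\bigr)=H\bigl((\psi|\phi)\bigr)$ defines an operation on $M$. Declare $A\ind B$ when $g(B,A)=B$. Then b5 gives the clause for $\times$, and b6 gives i1. By t3, $g(\cdot,A)$ is a Boolean morphism, which gives i2. If $A\ind B$, $A\wedge B=0$ and $A\ne0$, then b1 yields $\neg B=g(\neg B,A)=1$; this is i3. By t4 and t5, $g(B,A)$ satisfies i4, and $g(B,0)=B$ by t1. So $M$ is saturated, $g=f$, and $(M,H)$ is a model of $\Gamma$.

At last, if $A\ind B$, Bayes' rule gives $p(A\wedge B)=p(A)\,p\bigl(f(B,A)\bigr)=p(A)p(B)$.
\end{pf}

\paragraph{Theorem 2 (completeness).}
\emph{For all $\Gamma\subset\Lang$ and $\phi\in\Lang$, the following are equivalent:
(a) $\vdash_\Gamma\phi$;
(b) $H(\phi)=1$ in every model of $\Gamma$;
(c) the assessment $P(\phi)=0$ does not extend over $\Gamma$.}
\begin{pf}
Soundness gives (a)$\Rightarrow$(b), and the representation gives (b)$\Rightarrow$(c).\\
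If (a) fails, then $\neg\phi$ and the theorems of $\Gamma$ lie in a maximal classically consistent subset of $\Lang$. The indicator $P$ of this subset satisfies $P(\psi\wedge\eta)=P(\psi)P(\eta)$ for all $\psi,\eta$. It is thus a probability over $\Gamma$, and $P(\phi)=0$.
\end{pf}

\section{Probabilistic extension}\label{sec:proba}
\subsection{Tables}
The criterion is stated by means of truth tables, as in the filtration method of modal logic.

\paragraph{Definition.}
Let $\Sigma\subset\Lang$ be finite and closed under sub-propositions. A \emph{table} is a non empty set $W\subset\{0,1\}^\Sigma$. For $\phi\in\Sigma$, put $\ext\phi=\{w\in W: w(\phi)=1\}$. Let $\ind_W$ be the least relation on $\Pow(W)$ which satisfies i1 and i2 and contains:
\begin{itemize}
\item the pair $\bigl(\ext\phi,\ext{(\psi|\phi)}\bigr)$, for each $(\psi|\phi)\in\Sigma$,
\item the pair $\bigl(\ext\phi,\ext\psi\bigr)$, for each $\psi\times\phi\in\Sigma$ such that $\ext{\psi\times\phi}=W$.
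\end{itemize}
The table is \emph{admissible} when the following hold for the propositions of $\Sigma$:
\begin{description}
\item[\quad a1.] $\ext\cdot$ respects the classical connectives and constants,
\item[\quad a2.] $\ext{\Box\phi}$, $\ext{\Diamond\phi}$ and $\ext{\psi\times\phi}$ belong to $\{\emptyset,W\}$, and they equal $W$ exactly when, respectively, $\ext\phi=W$, $\ext\phi\ne\emptyset$ and $\ext\phi\ind_W\ext\psi$,
\item[\quad a3.] $\ext{(\psi|\phi)}\cap\ext\phi=\ext\psi\cap\ext\phi$, and $\ext{(\psi|\phi)}=\ext\psi$ if $\ext\phi=\emptyset$,
\item[\quad a4.] $\ind_W$ satisfies i3.
\end{description}

\subsection{Probability extension over customized axioms}
\paragraph{Theorem 3 (extension).}
\emph{Let $\Gamma$ be a set of customized axioms and $\mathcal A$ an assessment.}
\begin{enumerate}
\item \emph{Suppose that both are finite, and let $\Sigma$ be the set of the sub-propositions occurring in them. Then $\mathcal A$ extends over $\Gamma$ if and only if there are an admissible table $W\subset\{0,1\}^\Sigma$ and a probability $p$ on $W$ such that:}
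\begin{equation}\label{eq:crit}
\begin{array}{ll}
\ext\gamma=W&\mbox{for each }\gamma\in\Gamma,\\[2pt]
a\le p(\ext\phi)\le b&\mbox{for each constraint }a\le P(\phi)\le b\mbox{ of }\mathcal A,\\[2pt]
p(A\cap B)=p(A)p(B)&\mbox{whenever }A\ind_W B.
\end{array}
\end{equation}
\item \emph{In general, $\mathcal A$ extends over $\Gamma$ if and only if this condition holds for all finite $\mathcal A_0\subset\mathcal A$ and $\Gamma_0\subset\Gamma$.}
\end{enumerate}
Interpretation: any obstruction is visible in the Boolean algebra generated by the sub-propositions of the data. Further conditionals create no new constraint.
\begin{pf}
\emph{Necessity in 1.} Let $P$ be an extension, and write $P=p\circ H$ by the representation. Let $W$ be the set of those $w\in\{0,1\}^\Sigma$ for which
$$
\bigwedge_{w(\phi)=1}H(\phi)\ \wedge\bigwedge_{w(\phi)=0}\neg H(\phi)\ \ne\ 0.
$$
These meets are the atoms of the subalgebra generated by $H(\Sigma)$. So this subalgebra is identified with $\Pow(W)$, and $H(\phi)$ with $\ext\phi$.

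The relation induced by the model on $\Pow(W)$ satisfies i1--i3 and contains the generating pairs of $\ind_W$. It therefore contains $\ind_W$. This gives a4 and the last line of (\ref{eq:crit}). If $\ext{\psi\times\phi}=W$, then $(\ext\phi,\ext\psi)$ is a generating pair. Otherwise $\ext{\psi\times\phi}=\emptyset$, and this pair is not independent in the model, hence not in $\ind_W$. The other conditions are inherited directly from the model.

\emph{Sufficiency in 1.} By a4, $(\Pow(W),\ind_W)$ is a finite independence algebra. Theorem~1 gives a saturated algebra $M^\ast$ containing it, and a multiplicative extension $p^\ast$ of $p$. Set $H(\theta)=\ext\theta$ for the atoms in $\Sigma$, and $H(\theta)=0$ for the others.

Then $H(\phi)=\ext\phi$ for all $\phi\in\Sigma$, by induction. The classical and modal cases are a1 and a2. The case of $\times$ follows from a2, because $M^\ast$ induces exactly $\ind_W$. Consider a conditional with $\ext\phi\ne\emptyset$. The set $\ext{(\psi|\phi)}$ is independent of $\ext\phi$ and agrees with $\ext\psi$ on $\ext\phi$, so it equals $f(\ext\psi,\ext\phi)$ by uniqueness. When $\ext\phi=\emptyset$, use the second part of a3.

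Thus $(M^\ast,H)$ is a model of $\Gamma$, and $p^\ast\circ H$ is an extension of $\mathcal A$.

\emph{Proof of 2.} For finite $\mathcal A_0$ and $\Gamma_0$, the extensions of $\mathcal A_0$ over $\Gamma_0$ form a closed subset of the compact space $[0,1]^\Lang$. These sets decrease when $\mathcal A_0$ and $\Gamma_0$ increase. Since a proof uses finitely many axioms, their intersection is the set of the extensions of $\mathcal A$ over $\Gamma$. It is non empty exactly when each of them is.
\end{pf}

\paragraph{Corollary (independence axioms).}
\emph{Let $\Gamma$ consist of statements $\phi\times\psi$ with $\phi,\psi$ classical. On the algebra of classical propositions modulo equivalence, let $\ind_\Gamma$ be the least relation which contains these pairs and satisfies i1 and i2. Assume that $\ind_\Gamma$ satisfies i3, or that $\pi$ is strictly positive. Then the classical probability $\pi$ extends over $\Gamma$ if and only if it is multiplicative for $\ind_\Gamma$.}
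\begin{pf}
If $p\circ H$ extends $\pi$, the relation $H(\phi)\ind H(\psi)$ satisfies i1 and i2 and contains the pairs of $\Gamma$. Hence it contains $\ind_\Gamma$, and $\pi$ is multiplicative.\\
Conversely, let $\pi$ be multiplicative. Then i3 holds under either hypothesis. Finite parts of $\Gamma$ and of $\pi$ involve finitely many atoms. These atoms generate a finite independence algebra, with the relation induced by $\ind_\Gamma$. Theorem~1 turns it into a model of the finite part of $\Gamma$, with a multiplicative probability which agrees with $\pi$ on this algebra. Conclude by compactness, as in theorem~3.
\end{pf}
For $\Gamma=\emptyset$, the relation $\ind_\Gamma$ has only the trivial pairs, and every $\pi$ extends. This is the theorem of \cite{D05}, for any set of atoms.

In general, it is not enough to test the pairs written in $\Gamma$. Take $\Gamma=\{\theta_1\times\theta_3,\theta_2\times\theta_3\}$, and let $\pi$ be uniform on the four valuations with $\theta_3=\theta_1+\theta_2$ modulo $2$. Both pairs are independent for $\pi$, but the derived pair $(\theta_1\wedge\theta_2,\theta_3)$ is not.

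\subsection{Complexity}
Atoms are now drawn from an infinite supply. The class 2EXPTIME consists of the problems decidable in time $2^{2^{n^{O(1)}}}$. Reductions are many-one and run in polynomial time.

\paragraph{Theorem 4 (complexity).}
\emph{The following problems are 2EXPTIME-complete.}
\begin{enumerate}
\item \emph{Given a finite $\Gamma$ and a finite assessment with rational bounds, decide whether the assessment extends over $\Gamma$. The problem remains hard when $\Gamma$ consists of statements $\phi\times\psi$ with $\phi,\psi$ classical, and the assessment is the uniform probability on four valuations of the atoms of $\Gamma$.}
\item \emph{Given $\chi\in\Lang$, decide whether $\vdash\chi$ in DmBL. The problem remains hard for the propositions $\bigl(\bigwedge_i\phi_i\times\psi_i\bigr)\rightarrow(\phi\times\psi)$ in which $\phi_i,\psi_i,\phi,\psi$ are classical.}
\end{enumerate}
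Interpretation: the criterion of theorem~3 is effective and, by the time hierarchy theorem, no equivalent criterion can be tested in single exponential time.
\begin{pf}
By theorem~2, the upper bound is needed only for problem~1. Let $n$ be the length of the input, so that $\Sigma$ has at most $n$ elements. There are at most $2^{2^n}$ tables, each with at most $2^n$ rows. For each table, $\ind_W$ is computed by applying i1 and i2 until nothing changes. This, and the test of admissibility, take time polynomial in $2^{2^n}$.

The existence of $p$ in (\ref{eq:crit}) is then a system of $m=2^{O(2^n)}$ polynomial equations and inequalities, of degree at most $d=2$, in $k\le2^n$ real unknowns. By Renegar's theorem \cite{renegar}, such a system with integer coefficients of bit length $L$ is decided in time $L^{O(1)}(md)^{O(k)}$. The total time is $2^{O(4^n)}$.

The lower bounds are proved in appendix~\ref{app}.
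\end{pf}

\subsection{Some comparisons}\label{sec:compare}
\paragraph{The passage from DmBL$_\ast$ to DmBL.}
In \cite[section 5.3]{D05}, the symmetry b6 is obtained by identifying the propositions of DmBL$_\ast$ which have the same value under all strictly positive multiplicative probabilities. The connectives are then transferred to the classes. This transfer is not legitimate. Let $\phi_1,\phi_2,\delta$ be consistent classical propositions forming a partition, and put
$$
\eta_{ij}=\phi_i\wedge\bigl(\phi_j\wedge(\delta|\neg\phi_j)\,\big|\,\neg\phi_i\bigr),\qquad\{i,j\}=\{1,2\}.
$$
In DmBL$_\ast$, a conditional on $\neg\phi_i$ is independent of $\phi_i$. With Bayes' rule, this gives
$$
P(\eta_{12})=P(\eta_{21})=\frac{P(\phi_1)P(\phi_2)P(\delta)}{P(\neg\phi_1)P(\neg\phi_2)}>0
$$
for every multiplicative $P$ which is positive on $\phi_1,\phi_2,\delta$. So $\eta_{12}$ and $\eta_{21}$ are identified, although $\eta_{12}\wedge\eta_{12}$ has positive probability and $\eta_{12}\wedge\eta_{21}\equiv\bot$. Theorem~1 uses no quotient, and the corollary above shows that the extension statement of \cite{D05} is nevertheless true.

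\paragraph{Related logics.}
For the conditional logics studied by Friedman and Halpern \cite{fh}, satisfiability is complete for NP, PSPACE or EXPTIME. Implication between marginal independences of sets of variables is decidable in polynomial time \cite{gpp}. Numerical independence constraints between events already lead to the existential theory of the reals \cite{iimm}. Logical independence differs from numerical independence by the closure rule i2, and this rule is the source of theorem~4. The closure under i1 and i2 is a symmetric analogue of the generation of a bi-ideal in a tensor product of semilattices \cite{gw}; no result on these products is used here.

\section{Conclusion}
The extension theorem of DmBL has been turned into a necessary and sufficient condition, valid for all customized axioms and for assessments on the whole language. The same models give the completeness and the decidability of the full logic. Both the extension problem and the logic are complete for doubly exponential time.

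Some questions are left open. The reduction uses an unbounded number of atoms, and the exact complexity of DmBL over a fixed finite set of atoms has not been determined. It would also be useful to find natural classes of independence axioms for which the criterion of theorem~3 can be tested quickly.

\appendix
\section{Proof: the lower bounds}\label{app}
To be proved: the two restricted problems of theorem~4 are 2EXPTIME-hard.

The fact that a configuration of a machine is accepting will be expressed by the independence of two sets, each of which carries a copy of the tape. Rule i2 changes one of the two sets while the other is held fixed, and rule i1 exchanges their roles. The main task is to show that nothing unintended is derived. This is done in lemma~3.

\subsection{From machines to networks}
By \cite{cks}, every language in 2EXPTIME is accepted by an alternating Turing machine in exponential space. Fix such a machine and an input word. After the usual normalizations:
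\begin{itemize}
\item the alphabet is $\{0,1\}$, and the tape is circular with $2^n$ cells, where $n$ is polynomial in the length of the input;
\item there is one accepting state $s$, which the machine enters only after filling the tape with $0$; it rejects by looping;
\item every other state is existential or universal, and has two moves, possibly equal, for each symbol read.
\end{itemize}
Let $Z=(\mathbb Z/2^n\mathbb Z)\times\{0,1\}$. A \emph{content} is a non empty subset of $Z$. A tape which has the symbol $\gamma_i$ at position $i$ relative to the head is coded by the content $\{(i,\gamma_i):i\in\mathbb Z/2^n\mathbb Z\}$. Let $c_\ast$ code the zero tape, and let $(q_0,c_0)$ be the initial configuration.

On a tape $c$, the head reads $\gamma$ exactly when $c\subset G_\gamma=Z\setminus\{(0,1-\gamma)\}$. A move which replaces $\gamma$ by $\gamma'$ and displaces the head by $d$ acts as a permutation of $Z$: exchange $(0,0)$ and $(0,1)$ if $\gamma'\ne\gamma$, then apply $(i,b)\mapsto(i-d,b)$. This permutation and its inverse map tapes to tapes.

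\paragraph{Ports and wires.}
The \emph{ports} are the states $q$ and, for $q\ne s$, the pairs $(q,\gamma)$ and the triples $(q,\gamma,j)$, where $j=1,2$ numbers the moves. A \emph{wire} $w$ goes from a port, its origin, to another port. It carries a guard $G_w\subset Z$ and a permutation $\tau_w$ of $Z$. The wires are:
\begin{itemize}
\item from $(q,\gamma)$ to $q$, and from $(q,\gamma,j)$ to $(q,\gamma)$, with guard $Z$ and the identity;
\item to $(q,\gamma,j)$ from the state reached by this move, with guard $G_\gamma$ and the permutation of the move.
\end{itemize}
The ports $(q,\gamma)$ with $q$ universal are AND ports. All the other ports, except $s$, are OR ports. No wire ends at $s$. One or two wires end at any other port, and their origins differ from each other and from that port. From now on, $p$ and $q$ denote arbitrary ports.

\paragraph{True pairs.}
The \emph{true} pairs $(q,c)$ form the least set with the following properties. The pair $(s,c_\ast)$ is true. Call a wire $w$ of origin $p$ \emph{live} at a content $c$ when $c\subset G_w$ and $(p,\tau_w(c))$ is true. If $q$ is an OR port and some wire ending at $q$ is live at $c$, then $(q,c)$ is true. If $q$ is an AND port and both wires ending at $q$ are live at $c$, then $(q,c)$ is true.

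This is the inductive definition of acceptance. So $(q_0,c_0)$ is true if and only if the input is accepted.

\subsection{From networks to sets}
\paragraph{Registers.}
Two disjoint finite sets $X$ and $Y$, the \emph{sides}, are built from \emph{registers} and from a few additional points. The registers are pairwise disjoint copies of $Z$, and $r[c]$ is the copy of $c\subset Z$ in the register $r$. The \emph{support} of a set is the collection of the registers which it meets.

Each port $q$ has two registers $q_1,q_2$ in $X$ and two registers $q_1',q_2'$ in $Y$. Put $q^X=\{q_1,q_2\}$ and $q^Y=\{q_1',q_2'\}$.

Each wire $w$, from $p$ to $q$, has a sequence of registers $u_1,\dots,u_{16}$. Those of even index lie in $X$, and those of odd index in $Y$. Four of them are the registers of $q$:
$$
\begin{array}{ll}
(u_4,u_7,u_{10},u_{13})=(q_1,q_1',q_2,q_2')&\mbox{for the first wire ending at }q,\\[2pt]
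(u_5,u_8,u_{11},u_{14})=(q_2',q_2,q_1',q_1)&\mbox{for the second one, if any.}
\end{array}
$$
The twelve others are \emph{private} to $w$. Notice that $u_1,u_2,u_3,u_{15},u_{16}$ are private, and so is the predecessor of each register of $q$. The register $u_1$ is called the \emph{first register} of $w$. The index $w$ is omitted when it is clear.

\paragraph{Shapes and signals.}
For a wire $w$ from $p$ to $q$, put
$$
t_{-1}=p^Y,\qquad t_0=p^X,\qquad t_i=t_{i-2}\cup\{u_i\}\quad(1\le i\le16).
$$
The \emph{shapes} are the sets $q^X,q^Y$ of all the ports and the sets $t_1,\dots,t_{16}$ of all the wires. They are pairwise distinct. The \emph{signals} are the following sets:
\begin{itemize}
\item $q^X[c]=q_1[c]\cup q_2[c]$ and $q^Y[c]=q_1'[c]\cup q_2'[c]$, for any content $c$;
\item $t_i[c]$, for $1\le i\le16$ and any content $c\subset G_w$. It consists of the copies of $\tau_w(c)$ in the two registers of $p$ which belong to $t_i$, and of the copies of $c$ in the other registers of $t_i$.
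\end{itemize}
The support of a signal is its shape, and a signal determines its content $c$. Within the wire $w$, write also $t_{-1}[c]=p^Y[\tau_w(c)]$ and $t_0[c]=p^X[\tau_w(c)]$.

A \emph{ring} is a family of sets which contains $\emptyset$ and is closed under union, intersection and difference. The signals of shape $t$, together with $\emptyset$, form a ring $D_t$.

\paragraph{Splitters.}
Add a point $z_w$ to $Y$ for each wire $w$, and a point $z_q$ to $X$ for each OR port $q$. These points are the \emph{markers}. The \emph{splitters} are $S_w=q^Y[Z]\cup\{z_w\}$, where $q$ is the end of $w$, and $S_q=q^X[Z]\cup\{z_q\}$. Whenever the terms are defined:
\begin{gather}
t_{i+1}[c]=t_{i-1}[c]\cup u_{i+1}[c]\qquad(0\le i\le15),\label{eq:add}\\
t_{15}[c]\cap S_w=q^Y[c],\label{eq:splitY}\\
t_{16}[c]\cap S_q=q^X[c],\qquad t_{16}^{w}[c]\cap t_{16}^{\tilde w}[c]=q^X[c],\label{eq:splitX}
\end{gather}
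where $w$ and $\tilde w$ are the two wires ending at $q$.

\paragraph{Stocks.}
To each shape $t$ is attached a ring $K_t$ of subsets of the opposite side:
$$
\begin{array}{l|l}
\mbox{shape }t&\mbox{stock }K_t\\\hline
p^X&\mbox{all subsets of the union of the first registers of the wires of origin }p\\
t_i,\ 1\le i\le15&\mbox{all subsets of }u_{i+1}\\
t_{16}&\{\emptyset,S_w\}\\
q^Y&\{\emptyset,S_q\}\mbox{ if $q$ is an OR port, and }\{\emptyset\}\mbox{ otherwise}
\end{array}
$$
A \emph{stock set} is a non empty member of some $K_t$. The \emph{base pairs} are the pair $(s^X[c_\ast],s^Y[c_\ast])$ and, for each shape $t$, the pairs made of a signal of shape $t$ and a non empty member of $K_t$.

\paragraph{Closed relations.}
Consider the symmetric relations $J$ between non empty sets in which each pair has one member included in $X$ and the other in $Y$. Let $J(E)$ consist of $\emptyset$ and of the sets related to $E$. The relation is \emph{closed} when every $J(E)$ is a ring.

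\subsection{What is derived from the base pairs}
A \emph{test} of a register $r$ is a shape $t$ such that $K_t$ contains the subsets of $r$.

\paragraph{Lemma 1.}
\emph{A private register has one test. A register of the port $q$ has one test for each wire ending at $q$. When it has two tests, they have no register in common.}
\begin{pf}
The test of $u_j$ in a wire is $t_{j-1}$, and there are no other tests. Two wires ending at $q$ have different origins, both distinct from $q$, and different private registers. So a register common to the two tests of $r$ would be a register of $q$ which precedes $r$ in both wires. There is none, since the two wires list the registers of $q$ in opposite orders.
\end{pf}

\paragraph{Lemma 2.}
\emph{If $(q,c)$ is true, then $(q^X[c],q^Y[c])$ belongs to every closed relation $J$ which contains the base pairs.}
\begin{pf}
Use induction on the definition of the true pairs. For $(s,c_\ast)$, the pair is a base pair.

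Let $w$ be a wire ending at $q$, live at $c$, for which the induction hypothesis gives $(t_{-1}[c],t_0[c])\in J$. Let $0\le i\le15$. If $J(t_i[c])$ contains $t_{i-1}[c]$, then it contains $t_{i+1}[c]$, by (\ref{eq:add}) and because $u_{i+1}[c]\in K_{t_i}$. By symmetry, $J(t_{i+1}[c])$ then contains $t_i[c]$. After sixteen steps, $J(t_{16}[c])$ contains $t_{15}[c]$. It contains $S_w$ too, hence $q^Y[c]$ by (\ref{eq:splitY}).

So $J(q^Y[c])$ contains $t_{16}^w[c]$. For an OR port it also contains $S_q$. For an AND port the same argument applies to the second wire. In both cases (\ref{eq:splitX}) concludes.
\end{pf}

\paragraph{Lemma 3.}
\emph{There is a closed relation $J$ which contains the base pairs, and which contains $(q^X[c],q^Y[c])$ only if $(q,c)$ is true.}
\begin{pf}
\emph{Construction.} The \emph{inputs} of a signal are defined as follows:
\begin{itemize}
\item $p^X[c]$ has the input $p^Y[c]$ if $(p,c)$ is true;
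\item $t_i[c]$, for $1\le i\le16$, has the input $t_{i-1}[c]$ if its wire is live at $c$;
\item $q^Y[c]$ has the inputs $t^w_{16}[c]$, for the wires $w$ ending at $q$ which are live at $c$;
\item $s^Y[c_\ast]$ has the input $s^X[c_\ast]$.
\end{itemize}
There are no other inputs. For a signal $E$ of shape $t$, let $N(E)$ be the ring generated by $K_t$ and the inputs of $E$. When a register $r$ has two tests, call \emph{mixed set of $r$} the union of two signals which have these two tests as shapes.

Let $J$ be the symmetric relation generated by:
\begin{itemize}
\item the pairs $(E,F)$ where $E$ is a signal and $\emptyset\ne F\in N(E)$;
\item the pairs made of a non empty subset of a register $r$ and a mixed set of $r$.
\end{itemize}
It contains the base pairs.

\emph{The rings $N(E)$.} If $E$ has no input, then $N(E)=K_t$. Otherwise, a set $F\in N(E)\setminus K_t$ has one of the following forms.
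\begin{itemize}
\item[(a)] $E=p^X[c]$, and $F=p^Y[c]\cup F_0$ with $F_0\in K_{p^X}$.
\item[(b)] $E=t_i[c]$ with $1\le i\le15$, and $F=t_{i-1}[c]\cup F_0$ with $F_0\subset u_{i+1}$.
\item[(c)] $E=t_{16}[c]$, and $F$ is a union of some of the disjoint sets $q^Y[c]$, $t_{15}[c]\setminus q^Y[c]$ and $S_w\setminus q^Y[c]$.
\item[(d)] $E=q^Y[c]$ with $q\ne s$, and $F$ is a union of some of the following disjoint sets: $q^X[c]$; the sets $t^w_{16}[c]\setminus q^X[c]$ with $w$ live at $c$; and $S_q\setminus q^X[c]$ if $q$ is an OR port.
\item[(e)] $E=s^Y[c_\ast]$, and $F=s^X[c_\ast]$.
\end{itemize}
In (a) and (b), this holds because the input is disjoint from every member of the stock. In (c) and (d), it follows from (\ref{eq:splitY}) and (\ref{eq:splitX}). Moreover,
\begin{equation}\label{eq:true}
q^X[c]\in N(q^Y[c])\iff(q,c)\mbox{ is true}.
\end{equation}
This is clear for $q=s$. For the other true pairs it follows from (\ref{eq:splitX}). If $(q,c)$ is not true, then either no wire is live and $N(q^Y[c])=K_{q^Y}$, or $q$ is an AND port with a single live wire and $N(q^Y[c])=\{\emptyset,t_{16}[c]\}$.

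\emph{Step 1: if $E,F$ are signals and $F\in N(E)$, then $E\in N(F)$.}\\
A stock set contains a marker, or lies in one register, or lies in a union of private registers. A signal has no marker and meets two registers of a port. So a signal is not a stock set, and $F$ falls under (a)--(e).

In (a), the pair $(p,c)$ is true. If $F_0=\emptyset$, apply (\ref{eq:true}). Otherwise the support of $F$ forces $F=t_1[d]$ in a wire $w$ of origin $p$, with $d\subset G_w$ and $\tau_w(d)=c$. This wire is live at $d$, so $E$ is the input of $F$.

In (b), the wire is live at $c$. If $F_0=\emptyset$, then $F=t_{i-1}[c]$. Its ring $N(F)$ contains $t_{i-2}[c]$ and $u_i[c]$, hence $E$. Otherwise $F$ has the shape $t_{i+1}$. The registers of the origin show that $F=t_{i+1}[c]$, whose input is $E$.

In (c), the only signals are $q^Y[c]$ and $t_{15}[c]$, since $t_{15}$ is the only shape containing $u_{15}$. The first has $E$ as an input. The ring of the second contains $t_{14}[c]\cup u_{16}[c]=E$.

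In (d), the only possible signals are $q^X[c]$ and the $t^w_{16}[c]$ with $w$ live, since $t^w_{16}$ is the only shape containing $u^w_{16}$. If $F=q^X[c]$, then $(q,c)$ is true by (\ref{eq:true}), and $E$ is the input of $F$. If $F=t^w_{16}[c]$, apply (\ref{eq:splitY}).

In (e), $E$ is the input of $F$.

\emph{Step 2: dead ends.} Call \emph{dead end} of $E$ a member of $N(E)\setminus K_t$ which is not a signal. We show that a dead end $F$ determines $E$ and is not a stock set. According to its case, $F$ has the following form.
\begin{itemize}
\item[(a)] It has no marker. Its support consists of $p^Y$ and of at least one first register.
\item[(b)] It has no marker. Its support is the shape $t_{i+1}$, which contains $u_2$ or $u_3$.
\item[(c)] Either it contains $z_w$, or it has no marker and its support is $t_{15}\setminus q^Y$. This support contains $u_{15}$ and is not a shape.
\item[(d)] Either it contains $z_q$, or it has no marker and its support, which is not a shape, contains the register $u_{16}$ of a wire ending at $q$.
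\end{itemize}
Cases (c) and (d) lie on opposite sides. So the four descriptions exclude one another, and each of them identifies the shape of $E$.

The content $c$ is determined as well. In (a) and (b), it is read in the registers of $p$, through $\tau_w^{-1}$ in case (b). In (c) and (d), it is read in $u_{15}$ or $u_{16}$ if $F$ meets such a register. If it does not, then $F$ is $S_w\setminus q^Y[c]$ or $S_q\setminus q^X[c]$, because $F$ is neither empty, nor a signal, nor the splitter. This determines $c$ again.

A dead end without marker meets two registers of a port, so it is not a stock set. The only stock set containing a given marker is the corresponding splitter. If a dead end of $E$ contains this marker, the splitter lies in the stock of the shape of $E$, and so differs from the dead end.

\emph{Step 3: mixed sets.} A mixed set of $r$ has the support $t^{w}_{j}\cup t^{\tilde w}_{k}$, where $w$ and $\tilde w$ are the first and second wires ending at the port of $r$, and
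$$
(j,k)\in\{(3,13),(6,10),(9,7),(12,4)\}.
$$
It has no marker and meets no register $u_{15}$ or $u_{16}$. It meets the register $u_2$ or $u_3$ of two different wires. By the descriptions above, it is neither a signal, nor a stock set, nor a dead end. The last private register of $w$ which it meets is $u_j$, and $r=u_{j+1}$. Hence a mixed set determines $r$.

\emph{Step 4: $J$ is closed.} The signals, the dead ends, the mixed sets and the stock sets form four disjoint classes. Let $F$ be a non empty set.
\begin{itemize}
\item If $F$ is a signal, then $J(F)=N(F)$, by step~1.
\item If $F$ is a dead end of $E$, then $J(F)=\{\emptyset,E\}$, by step~2.
\item If $F$ is a mixed set of $r$, then $J(F)=\Pow(r)$, by step~3.
\item If $F$ lies in a register with two tests $t,\tilde t$, then $J(F)=\{E\cup\tilde E: E\in D_t,\ \tilde E\in D_{\tilde t}\}$. This is a ring by lemma~1.
\item Any other stock set belongs to $K_t$ for a single $t$, and then $J(F)=D_t$.
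\item In the remaining cases, $J(F)=\{\emptyset\}$.
\end{itemize}
So $J$ is closed. If $(q,c)$ is not true, then $J(q^X[c])=K_{q^X}$, which contains no signal.
\end{pf}

\subsection{From sets to propositions}
Add two further points $a,b$ to $X$ and one further point $e$ to $Y$. They occur in no pair of the relation $J$ of lemma~3, which remains closed.

Code each side injectively by words of $\{0,1\}^k$, with $k$ polynomial. A point of a register is coded by the number of the register, followed by the $n+1$ bits of an element of $Z$. The other points receive unused numbers. On each side, one word $\ast$ is kept outside the code. Take $2k$ atoms, $k$ for each side. For a subset $E$ of one side, let $\phi_E$ be a classical proposition in the atoms of this side which is satisfied exactly by the codes of the points of $E$.

\paragraph{The axioms.}
Let $Z_j$ be the set of the elements of $Z$ whose $j$th bit is $1$. For $G\subset Z$, the ring $\Pow(G)$ is generated by $G$ and the $n+1$ sets $G\cap Z_j$. The maps $c\mapsto t[c]$ and $c\mapsto r[c]$ preserve the ring operations. Hence each $D_t$ and each $K_t$ has a generating family of $O(n)$ sets.

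These generators have propositions $\phi_E$ which are computable in polynomial time. Indeed, a guard excludes at most one element, and $\tau_w^{-1}$ only adds a constant modulo $2^n$ and changes one bit under an equality test. The port signals of content $c_\ast$ or $c_0$ have such propositions too, since these tapes have polynomially many non zero symbols.

Let $\Gamma_0$ consist of the statements $\phi_E\times\phi_F$, where $E$ is a generator of $D_t$ and $F$ a generator of $K_t$ for some shape $t$, or where $(E,F)=(s^X[c_\ast],s^Y[c_\ast])$. It is computable in polynomial time.

\paragraph{From models to closed relations.}
In a model of $\Gamma_0$, consider the pairs $(E,F)$ of non empty subsets of opposite sides such that $H(\phi_E)\ind H(\phi_F)$. By i1 and i2 they form a closed relation. It contains the base pairs, as is seen by passing from the generators to the rings, first on one side and then on the other.

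\paragraph{From closed relations to models.}
Let $J$ be a closed relation. In the algebra $\Pow(\{0,1\}^k\times\{0,1\}^k)$, let $\hat E$ be the set of the valuations satisfying $\phi_E$. Declare independent the trivial pairs and, for each $(E,F)\in J$, the four pairs formed by $\hat E$ or its complement, and $\hat F$ or its complement.

Because of the spare words $\ast$, the sets $\hat E$ and their complements, for $E$ a non empty subset of either side, are pairwise distinct and differ from $0$ and $1$. Thus $\hat E^{\ind}$ consists of the sets $\hat F$ with $F\in J(E)$ and of their complements, and it is a subalgebra. An element of no such form, other than $0$ and $1$, is independent of $0$ and $1$ only. Property i3 holds because non empty conditions on disjoint sets of atoms are compatible.

This defines a finite independence algebra $M_J$. Saturate it by theorem~1, and give each atom its natural value. In the resulting model, for non empty $E,F$ on opposite sides, $H(\phi_E\times\phi_F)=1$ exactly when $(E,F)\in J$.

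\subsection{Conclusion of the proof}
Put $C=q_0^X[c_0]$ and $C'=q_0^Y[c_0]$. Let $J$ be the relation of lemma~3.

\paragraph{Provability.}
Let $\chi=\bigl(\bigwedge\Gamma_0\bigr)\rightarrow(\phi_C\times\phi_{C'})$.

Suppose that the input is accepted. A conditional model either gives the value $0$ to a member of $\Gamma_0$, or is a model of $\Gamma_0$. In the second case $H(\phi_C\times\phi_{C'})=1$, by lemma~2. So $H(\chi)=1$ in all models, and $\vdash\chi$ by theorem~2.

Suppose that the input is rejected. Then $(C,C')\notin J$. The model built on $M_J$ gives $H(\chi)=0$, and $\chi$ is not provable.

\paragraph{Extension.}
Let $\Gamma_1$ consist of $\Gamma_0$ and of the independence statements for the three pairs
\begin{equation}\label{eq:three}
(\{a\},C'),\qquad(C\cup\{a\},\,C'\cup\{e\}),\qquad(\{a,b\},\{e\}).
\end{equation}
Choose $x\in C$, and let $\pi$ be uniform on the four valuations
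$$
(b,e),\qquad(x,e),\qquad(a,\ast),\qquad(\ast,\ast).
$$

Suppose that the input is accepted. In a model of $\Gamma_1$, the pair $(C,C')$ is independent by lemma~2. The three pairs (\ref{eq:three}) then yield in turn the independence of
$$
(C\cup\{a\},C'),\qquad(C\cup\{a\},\{e\}),\qquad(\{a\},\{e\}).
$$
But $\pi(\phi_{\{a\}}\wedge\phi_{\{e\}})=0$, while $\pi(\phi_{\{a\}})\,\pi(\phi_{\{e\}})=1/8$. By the representation of the probabilities, $\pi$ does not extend over $\Gamma_1$.

Suppose that the input is rejected, so that $C\notin J(C')$. Form $J_1$ by adding to $J$, in both orders, the pairs $(E\cup\{a\},C')$ with $E\in J(C')$, and the last two pairs of (\ref{eq:three}). Since $\emptyset\in J(C')$, the relation $J_1$ contains all three pairs. The family $J_1(C')$ is the ring generated by $J(C')$ and $\{a\}$. The sets
$$
E\cup\{a\}\ \ (E\in J(C')),\qquad C\cup\{a\},\qquad\{a,b\},\qquad C'\cup\{e\},\qquad\{e\}
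$$
are pairwise distinct and do not occur in $J$, so each of them is related to exactly one set. Nothing else is changed. Hence $J_1$ is closed.

The probability $\pi$ is multiplicative on $M_{J_1}$. Indeed, a subset of $Y$ which does not contain $e$ has probability $0$. The only pairs of $J_1$ which involve $e$ are the last two of (\ref{eq:three}). In each of them, both events have probability $1/2$ and their intersection has probability $1/4$. Multiplicativity passes to the complements. By theorem~1 and the representation, $\pi$ extends over $\Gamma_1$.

So $\chi$ is provable exactly when the input is accepted, and $\pi$ extends over $\Gamma_1$ exactly when it is rejected. Since 2EXPTIME is closed under complement, both lower bounds are proved.\hfill$\Box\Box\Box$

\end{document}
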